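# BFS Bias in Simple Random Graphs: The Largest Degree Is the Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kurant, Markopoulou and Thiran derived a formula for the degree bias of Breadth First Search (BFS) and showed that all common graph traversals share it. Their argument uses the configuration model, which allows self-loops and multi-edges. We determine how far their conclusions extend to a uniformly random *simple* graph with given degrees, crawled from a uniform seed along randomly ordered neighbor lists. Let $n$ be the number of nodes, $N$ the sample size and $\Delta$ the largest degree.

First, take any degree sequence and any traversal that samples every node it reaches. We couple its sample with a degree-weighted sample without replacement so that the two differ in $O(\Delta)$ nodes in expectation. For $N\ge16\Delta$, the formula gives the expected sampled average degree up to a factor $1+O(\sqrt{\Delta/N})$.

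Next, we construct degree sequences on which BFS departs from the formula by order $\Delta$ nodes, for sample sizes from order $\Delta$ to order $\Delta^2$.

Finally, we show that traversals stop being equivalent on power-law degree sequences with exponent in $(2,3)$, whenever $n/\Delta\ll N\ll\Delta$. Depth First Search (DFS) still obeys the formula. For BFS, the ratio of the sampled to the predicted average degree converges to an explicit, non-constant random variable in $(0,1)$.

## I. Introduction

Large networks are often measured by crawling a part of them, and a crawl over-represents nodes of high degree. Kurant, Markopoulou and Thiran [1] quantified this effect in a random graph with degree distribution $p_k$. They found that a traversal covering a fraction $f$ of the nodes sees the degree distribution

$$q_k=\frac{p_k\,(1-(1-t)^k)}{f},\qquad\text{where }\ \sum_k p_k\,(1-(1-t)^k)=f. \tag{1}$$

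The formula is the same for BFS, DFS, Forest Fire and Snowball Sampling, and it underlies the bias correction in [1].

Its derivation matches stubs (half-edges) uniformly at random. Each new node is then drawn in proportion to its degree, wherever the crawler stands. However, such a matching produces a multigraph, whereas a friendship network is simple. The difference can be large. For the wiki-Talk data in [1], $\langle k^2\rangle/\langle k\rangle\approx2705$, so a random matching has over a thousand self-loops on average. In a simple graph two hubs share at most one edge, so the next node found does depend on where the crawler stands.

*Contributions.* We show that the accuracy of (1) on simple random graphs is governed by the ratio of the sample size $N=fn$ to the largest degree $\Delta$. Table I gives an overview.

**Table I. Overview of results.**

| Degrees | Sample size | Result | Theorem |
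|---|---|---|---|
| arbitrary | any | sample is within $200\Delta$ nodes of a weighted sample, in expectation | 1 |
| arbitrary | $N\ge16\Delta$ | (1) gives every expected degree moment with relative error $O(\sqrt{\Delta/N})$ | 2 |
| constructed | order $\Delta$ to order $\Delta^2$ | BFS departs from (1) by $\Delta/40$ nodes | 3(a) |
| constructed | order $\sqrt\Delta$ to $\Delta$ | (1) overstates the BFS average degree by a factor of at least $\Delta/(30N)$ | 3(b) |
| power law, exponent in $(2,3)$ | $n/\Delta\ll N\ll\Delta$ | DFS obeys (1); BFS is off by a random factor | 4 |

Theorems 1 and 2 need no assumption on moments, sparsity or the largest degree. Theorems 3 and 4 show that neither the order $\Delta$ nor the condition $N\gg\Delta$ can be improved in general.

*Scope.* Our results are analytical and concern uniformly random simple graphs. They do not cover clustering, communities, or crawlers that inspect a neighbor before deciding to sample it. We have not optimized constants, and we do not claim that the square root in Theorem 2 is optimal.

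*Outline.* Section II reviews related work. Sections III and IV define the traversals and the model. Section V proves the upper bounds, and Section VI gives the examples. Section VII draws practical consequences, and Section VIII concludes.

## II. Related Work

*Traversals as weighted sampling.* The reduction of a crawl to degree-weighted sampling without replacement appears in [1] and, for Respondent-Driven Sampling, in Gile [2]. Approximating the inclusion probabilities of that design by $1-e^{-ks}$ goes back to Rosén [3].

*From multigraphs to simple graphs.* High-probability statements transfer directly when the matching is simple with probability bounded away from zero. This requires bounded $\langle k^2\rangle/\langle k\rangle$ [4]. Exponential concentration allows a transfer under weaker conditions [5], but it concerns quantities of order $n$ and needs a convergent degree distribution and mean.

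*Switchings.* Our local estimates use McKay's switching method [6]. The closest earlier work is by Joos, Perarnau, Rautenbach and Reed [7]. To locate the giant component, they first set aside the high-degree nodes, and then show that the next explored node is approximately degree-weighted. Recent papers use switchings to study connectivity [8], and diameter and mixing [9], for general degree sequences. We need to control the accumulated error of a whole crawl, hubs included. We know of no earlier bound of the optimal order for this error.

*Edges between hubs.* It is well known that simplicity suppresses edges between hubs [10]. The asymptotic edge probability for power laws was proved by Gao, van der Hofstad, Southwell and Stegehuis [11]. Gao and Ohapkin [12] extended it to conditioning on large subgraphs. Their estimate is the input to Theorem 4.

*Other tools.* The telescoping in Section V is Lindeberg's replacement method. Redistributing the neighbors of two nodes is the idea of the Curveball algorithm [13].

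## III. Graph Exploration Techniques

### A. Weighted sampling (baseline)

Give each node $v$ an independent exponential clock with rate equal to its degree $k_v$. Sorting a set $U$ by clocks gives its *weighted order*. Equivalently, we draw nodes without replacement, in proportion to degree. We write $W_N$ for the first $N$ nodes in the weighted order of all nodes. We use two standard facts.

- **(W1)** The weighted order of $U$ induces the weighted order on each subset of $U$.
- **(W2)** Exchanging two nodes in an ordering, so that the one of larger degree comes first, does not lower its probability.

The first follows from the clocks. The second holds because the probability of an ordering is the product of the degrees divided by the product of the successive remaining total degrees.

### B. Graph traversals

We work at the stub level, as in Algorithm 1 of [1]. A stub is *free* if its partner has not been revealed. A *traversal* starts from a uniformly random seed. In each step it chooses a free stub of a sampled node, by any rule based on its history and its own randomness, and learns the partner. If the partner's owner is new, that node joins the sample. If no sampled node has a free stub, the traversal *jumps* to an unsampled node chosen in proportion to degree.

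BFS chooses stubs first-in first-out, and DFS last-in first-out. Forest Fire and Snowball Sampling, revived from sampled nodes when they die out, are also traversals. We write $S_N$ for the first $N$ sampled nodes.

## IV. Graph Model

Fix a set $V$ of $n$ nodes and degrees $k_v\ge1$ that some simple graph realizes. We match the stubs uniformly among all matchings that give a simple graph. This yields a uniform simple graph $G$ with independent, uniformly ordered neighbor lists.

**Table II. Notation.**

| Symbol | Meaning |
|---|---|
| $k(A)$, $L$ | total degree of a set $A$; $L=k(V)$ |
| $\mathcal N(v)$, $\mathcal N[v]$ | neighbors of $v$, without and with $v$ itself |
| $s$ | solution of $\sum_v(1-e^{-k_vs})=N$, for $N<n$ |
| $\pi_v=1-e^{-k_vs}$ | inclusion probability predicted by (1), with $t=1-e^{-s}$ |
| $\langle q_k\rangle=\frac1N\sum_vk_v\pi_v$ | predicted sampled average degree |

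## V. Analyzing the Node Degree Bias

### A. Weighted sampling (baseline)

We first bound the total degree that a weighted sample leaves behind.

**Lemma 1.** *Let $B$ be the total degree of the $|U|-m$ lowest-degree nodes of $U$. The nodes outside the first $m$ of the weighted order of $U$ have expected total degree at most $\sqrt{2B\,k(U)}$.*

*Proof:* With $j$ draws left, let $A_j$ be the total degree of the $j$ highest-degree remaining nodes, and $B_j$ that of the other remaining nodes. Put
$$\Psi_j=B_j(2A_j+B_j)=(A_j+B_j)^2-A_j^2 .$$
Let $x$ be the smallest degree among the top $j$. Drawing a top node keeps $B_j$ and lowers $A_j$ by at least $x$, so $\Psi$ falls by at least $2B_jx$. Drawing another node lowers $A_j$ by exactly $x$ and also lowers $A_j+B_j$, so $\Psi$ rises by at most $2A_jx$.

These two events have probabilities in the ratio $A_j:B_j$, so $\Psi$ is a supermartingale. It starts at most at $2B\,k(U)$ and ends at the square of the remaining total degree. Jensen's inequality finishes the proof. ∎

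### B. Graph traversals (main upper bound)

**Theorem 1.** *For every degree sequence, every traversal and every $N<n$, there is a coupling with*
$$\mathbb E\,|S_N\setminus W_N|\le200\Delta .$$
*Consequently, for every function $x:V\to[0,1]$,*
$$\mathbb E\,\Big|\sum_{v\in S_N}x(v)-\sum_{v\in V}\pi_vx(v)\Big|\le200\Delta+2\sqrt N. \tag{2}$$

*1) Replacing one discovery at a time.* Let $\varphi$ be a function on $N$-sets with $|\varphi(A)-\varphi(A')|\le|A\setminus A'|$. By Kantorovich duality, the coupling exists if $|\mathbb E\varphi(S_N)-\mathbb E\varphi(W_N)|\le200\Delta$ for every such $\varphi$.

Let $\Phi(S)$ be the expected value of $\varphi$ when $S$ is completed to $N$ nodes by weighted sampling from $V\setminus S$. For $0\le i<N$, put $U=V\setminus S_i$ and $M=N-i$.

Let $\mathcal H_i$ be the history up to the step that finds node $i+1$. If this step follows a stub $\beta$ of a node $u$, we include in $\mathcal H_i$ the choice of $\beta$ and the fact that it leads into $U$, but not its partner. Given $\mathcal H_i$, the matching is uniform among the simple matchings that contain the revealed pairs and match $\beta$ into $U$.

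Let $a_v$ be the probability, given $\mathcal H_i$, that node $i+1$ is $v$. Put $D_v=\Phi(S_i+v)-\Phi(S_i)$. Telescoping gives
$$\mathbb E\varphi(S_N)-\mathbb E\varphi(W_N)=\sum_{i<N}\mathbb E\,e_i,\qquad e_i=\sum_{v\in U}a_vD_v. \tag{3}$$
Let $y_1,y_2,\dots$ be the weighted order of $U$, and let $Y=S_i\cup\{y_1,\dots,y_{M-1}\}$. By (W1),
$$D_v=\mathbb E\big[\varphi(Y+v)-\varphi(Y+y_M);\ v\notin\{y_1,\dots,y_M\}\big]. \tag{4}$$
Hence $|D_v|\le g(v):=\mathbb P(v\notin\{y_1,\dots,y_M\})$, and $|e_i|\le1$. Conditioning on $y_1$ shows that $\sum_vk_vD_v=0$. So $e_i=0$ at a jump, and for every number $b$,
$$|e_i|\le\sum_{v\in U}|a_v-bk_v|\,g(v). \tag{5}$$

*2) Light and heavy nodes.* Put $\Lambda=16\Delta$ and suppose that $|U|\ge\Lambda$. Let $\theta\ge1$ be the largest solution of
$$\sum_{v\in U}\min(k_v,\theta)=\Lambda\theta,$$
and put $K=K_i=\Lambda\theta$. Call $v\in U$ *light* if $k_v\le\theta$, and *heavy* otherwise. There are at most $\Lambda$ heavy nodes, and the light nodes have total degree at most $K$. Removing a node cannot increase $\theta$. So if node $i+1$ is $v$, then
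$$K_i-K_{i+1}\ge\min(k_v,\theta). \tag{6}$$

**Lemma 2.** *Suppose that node $i+1$ is found by following a stub, and put $b_v=a_v/k_v$. For all light $v$ and $w$,*
$$b_v\le\frac2K,\qquad b_v\le2b_w,\qquad|b_v-b_w|\le\frac{12\Delta\max(k_v,k_w)}{K^2}.$$

*Proof:* Consider the simple matchings that contain the revealed pairs and at most $\theta$ further prescribed pairs. Let $\gamma$ and $\sigma$ be stubs outside all these pairs, where $\sigma$ belongs to a light node $w$. We claim that among these matchings
$$\#\{\gamma\text{ is matched to }\sigma\}\le\frac2K\,\#\{\gamma\text{ is matched into }U\}. \tag{7}$$

Fix a pool consisting of $\min(k_y,\lceil\theta\rceil)\le2\theta$ stubs of each $y\in U$. It has at least $K$ stubs. Given a matching with the pair $\gamma\sigma$, pick a pool stub $\sigma'$, with partner $\gamma'$, and replace the two pairs by $\gamma\sigma'$ and $\sigma\gamma'$. We exclude $\sigma'$ in three cases:

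- it lies in a prescribed pair (at most $2\theta$ choices);
- its owner equals or neighbors the owner of $\gamma$ (at most $2\theta(\Delta+1)$ choices);
- the owner of $\gamma'$ is in $\mathcal N[w]$ (at most $(\theta+1)\Delta$ choices).

This excludes at most $8\Delta\theta=K/2$ stubs. Every other choice gives a simple matching, from which both $\sigma'$ and the original matching can be recovered. This proves (7). Taking $\gamma=\beta$ gives the first bound, because $b_w$ is the probability that $\beta$ is matched to one given stub of $w$.

Now fix stubs $\sigma_v,\sigma_w$ of distinct light nodes $v,w$, and condition on the pair $\beta\sigma_v$. Exchange the partners of $\sigma_v$ and $\sigma_w$. This map is injective, and its result is simple unless $u\sim w$ or $\sigma_w$ leads into $\mathcal N[v]$.

By (7), $u\sim w$ has probability at most $2\Delta k_w/K$, and $\sigma_w$ leads to $v$ with probability at most $2k_v/K$. If $\sigma_w$ does not lead to $v$, we condition on all $k_v\le\theta$ pairs at $v$. Since $\mathcal N(v)$ has at most $\Delta k_v$ stubs, (7) shows that $\sigma_w$ leads into it with probability at most $2\Delta k_v/K$. Therefore
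$$b_w\ge b_v\Big(1-\frac{6\Delta\max(k_v,k_w)}K\Big)\ge\frac58\,b_v .$$
The same holds with $v$ and $w$ exchanged, which gives the other two bounds. ∎

*3) Summing the errors.*

*Proof of Theorem 1:* The seed and the indices with $M<3\Lambda$ contribute at most $1+48\Delta$ to (3). Consider an index $1\le i\le I:=N-3\Lambda$ that is not a jump. In (5), take $b=b_{v_0}$, where $v_0$ has the lowest degree in $U$.

We start with the heavy nodes. If a heavy node $v$ is not among the first $M$, then at least $M/2$ light nodes precede it. By (W1), $g(v)\le(1+k_v/K)^{-M/2}$. We have $k_v/K>1/\Lambda$, and $y(1+y)^{-M/2}$ decreases for $y\ge1/\Lambda$. Since $b\le2/K$ and at most $\Lambda$ nodes are heavy,
$$\sum_{v\text{ heavy}}(a_v+bk_v)\,g(v)\le3(1+1/\Lambda)^{-M/2}\le3\cdot2^{-M/(2\Lambda)} .$$
Summed over $M\ge3\Lambda$, this is at most $5\Lambda=80\Delta$.

Next, let $\mathcal L$ be the set of light nodes, and let $M'$ be $M$ minus the number of heavy nodes. Let $g'(v)\ge g(v)$ be the probability that $v$ is not among the first $M'$ nodes of $\mathcal L$. By (W2), $g'(v)$ is non-increasing in $k_v$.

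Put $\kappa=\sum_{\mathcal L}k_v^2/k(\mathcal L)$. Let $B_i$ be the total degree of the $|\mathcal L|-M'=n-N$ lowest-degree nodes of $U$. Chebyshev's sum inequality and Lemma 1 give
$$\sum_{\mathcal L}k_v^2\,g'(v)\le\kappa\sum_{\mathcal L}k_v\,g'(v)\le\kappa\sqrt{2B_iK_i}.$$

Given that the next node is light, its expected degree is at least $\kappa/2$, by Lemma 2. If it is heavy, then $\min(k_v,\theta)=\theta\ge\kappa$. So (6) gives $\kappa\le2\,\mathbb E[K_i-K_{i+1}\mid\mathcal H_i]$. By the last bound of Lemma 2, the light nodes contribute to (5) at most
$$24\sqrt2\,\Delta\ \mathbb E\Big[\sqrt{B_i}\ \frac{K_i-K_{i+1}}{K_i^{3/2}}\ \Big|\ \mathcal H_i\Big].$$

Along every run, $B_i$ is non-decreasing. Also $B_{I+1}\le K_{I+1}$, because at least $n-N$ nodes are light at index $I+1$. Hence
$$\sum_{i\le I}\sqrt{B_i}\ \frac{K_i-K_{i+1}}{K_i^{3/2}}\le\sqrt{K_{I+1}}\int_{K_{I+1}}^\infty y^{-3/2}\,dy=2 .$$
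The light nodes thus contribute less than $68\Delta$ in total, and $1+(48+80+68)\Delta\le200\Delta$.

For (2), let $P$ be the set of nodes whose clocks ring by time $s$. It contains each $v$ independently with probability $\pi_v$. The sets $P$ and $W_N$ are nested, so they differ in $\big||P|-N\big|$ nodes. Both $|P|$ and $\sum_Px(v)$ have variance at most $N$, and (2) follows. ∎

### C. The average degree and higher moments

Theorem 1 does not control the average degree, since $\Delta$ hubs may carry almost all the degree in a sample. The next theorem does.

**Theorem 2.** *There is an absolute constant $C$ such that, for every degree sequence, every traversal, every $16\Delta\le N<n$ and every non-negative non-decreasing function $\psi$,*
$$\Big|\,\mathbb E\sum_{v\in S_N}\psi(k_v)-\sum_v\pi_v\psi(k_v)\Big|\le C\sqrt{\frac\Delta N}\ \sum_v\pi_v\psi(k_v).$$

We need a switching estimate that holds for heavy nodes too.

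**Lemma 3.** *Suppose that node $i+1$ is found by following a stub. For every $w\in U$,*
$$\sum_{v\in U:\ k_v<k_w}|a_wk_v-a_vk_w|\le2\Delta\,k_wa_w .$$

*Proof:* All probabilities are conditional on $\mathcal H_i$. Fix $v$, and let
$$c_v=|\mathcal N(v)\cap\mathcal N[w]|=|\mathcal N(w)\cap\mathcal N[v]|.$$
Let $E_w$ be the event that $\beta$ leads to $w$ and $u\not\sim v$. Define $E_v$ symmetrically.

On $E_w$, exactly $k_v-c_v$ stubs of $v$ lead outside $\mathcal N[w]$. Let one of them exchange partners with the stub of $w$ that is matched to $\beta$. The result lies in $E_v$ and has the same $c_v$, and the symmetric operation reverses the change. Thus
$$(k_v-j)\,\mathbb P(E_w,c_v=j)=(k_w-j)\,\mathbb P(E_v,c_v=j).$$
On $E_v$ we have $c_v<k_v$, so $\mathbb P(E_v,c_v=j)\le\mathbb P(E_w,c_v=j)$ for all $j$. Summing the identity over $j$ gives
$$0\le k_v\mathbb P(E_w)-k_w\mathbb P(E_v)\le\mathbb E[c_v;\ \beta\text{ leads to }w].$$

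Let $r_v=\mathbb P(\beta\text{ leads to }w,\ u\sim v)=a_w-\mathbb P(E_w)$. Exchanging two stubs of $u$ shows that also $r_v=a_v-\mathbb P(E_v)$. Hence
$$|a_wk_v-a_vk_w|\le\mathbb E[c_v;\ \beta\text{ leads to }w]+k_wr_v .$$
Finally, $\sum_{v\ne w}c_v\le\Delta k_w$ in every graph, and $\sum_vr_v\le\Delta a_w$. ∎

*Proof of Theorem 2:* By linearity, it suffices to count the sampled nodes in a non-empty set $T=\{v:k_v\ge j\}$. Put $X(m)=\mathbb E|S_m\cap T|$ and $F(m)=\mathbb E|W_m\cap T|$, both equal to $|T|$ for $m\ge n$. Both are non-decreasing. By (W2), the increments of $F$ are non-increasing, and hence so is $F(m)/m$.

*1) Summing over sample sizes.* Take $\varphi(A)=|A\cap T|$. For distinct $v,w\in U$, put
$$g_M(v,w)=\mathbb E\Big[\frac{1\{v,w\notin Y\}}{k(V\setminus Y)}\Big].$$
Then $k_wg_M(v,w)$ is the probability that $y_M=w$ and $v$ comes later. So (4) gives
$$e_i=\sum_{w\in U\cap T}\ \sum_{v\in U\setminus T}(a_wk_v-a_vk_w)\,g_M(v,w).$$

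Fix $i\ge1$ and vary the sample size, that is, vary $M$. Since $\sum_Mk_wg_M(v,w)\le1$, Lemma 3 gives $\sum_M|e_i|\le2\Delta\sum_{w\in U\cap T}a_w$. For the seed, $|a_wk_v-a_vk_w|\le k_w/n$, so $|e_0|\le\mathbb P(y_M\in T)$. Summing (3) over sample sizes yields, for every $R$,
$$\sum_{m\le R}|X(m)-F(m)|\le2\Delta X(R)+F(R). \tag{8}$$

*2) A single sample size.* Let $\rho=\max_{m\ge16\Delta}X(m)/F(m)$. For $m\ge16\Delta$, the terms $m+1,\dots,2m$ of (8) give
$$m\,\big(X(m)-F(2m)\big)\le(2\Delta\rho+1)\,F(2m).$$
Since $F(2m)\le2F(m)$, we get $\rho\le2+\rho/4+1/8$, so $\rho<3$. For $R=2N$, the right side of (8) is therefore at most $14\Delta F(N)$.

Put $\ell=\lceil\sqrt{\Delta N}\rceil$. Averaging over the $\ell$ sample sizes on each side of $N$ gives
$$F(N-\ell)-\frac{14\Delta}\ell F(N)\le X(N)\le F(N+\ell)+\frac{14\Delta}\ell F(N).$$
As $F(m)/m$ is non-increasing, $|X(N)/F(N)-1|\le16\sqrt{\Delta/N}$.

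*3) From weighted sampling to (1).* Put $\mu_T(r)=\sum_{v\in T}(1-e^{-k_vr})$ and $\mu=\mu_V$. The logarithmic derivative $k/(e^{kr}-1)$ decreases in $k$, so $\mu_T/\mu$ is non-increasing. Therefore $\mu_T(r)/\mu_T(s)$ lies between $1$ and $\mu(r)/N$.

Let $\tau_j$ be the $j$th smallest clock. A node belongs to $W_N$ exactly when its clock is below the $N$th smallest of the other clocks, which lies in $[\tau_N,\tau_{N+1}]$. Hence
$$\mathbb E\mu_T(\tau_N)\le F(N)\le\mathbb E\mu_T(\tau_{N+1}).$$
The number of clocks that ring by time $r$ is a sum of independent indicators with mean $\mu(r)$. Chernoff bounds thus give $\mathbb E|\mu(\tau_j)-j|=O(\sqrt j)$. We conclude that $F(N)=(1+O(N^{-1/2}))\,\mu_T(s)$. ∎

## VI. Limits of the Bias Formula

### A. A clique of hubs

Take an even $h\ge4$ and an integer $d\ge h$. Consider $h$ *hubs* of degree $\Delta=h-1+3d$, together with $hd$ nodes of degree one and $hd$ nodes of degree two.

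These degrees are realizable: form a clique on the hubs, give each hub $d$ leaves, and add $d$ subdivided copies of a Hamilton cycle on the hubs. In any realization, the hubs have at least $3hd$ stubs that lead to other nodes, and the other nodes have exactly $3hd$ stubs. So the hubs always form a clique, and the other nodes are adjacent only to hubs. In particular, $G$ is connected.

**Theorem 3.** *Run BFS on this degree sequence.*

*(a) If $d\ge10^6h$ and $N=\big\lfloor h+hd\big(\tfrac54+\tfrac1{4(h-1)}\big)\big\rfloor$, then the expected number of leaves in $S_N$ is at most $Nq_1-\Delta/40$.*

*(b) If $d=h^2$ and $h\le N\le\Delta$, then $\langle q_k\rangle\ge\dfrac\Delta{30N}\cdot\dfrac{\mathbb E\,k(S_N)}N$.*

In (a), $N$ has order $h\Delta$, which ranges from order $\Delta$ to order $\Delta^2$. The expected number of leaves in $W_N$ is within $2\sqrt N$ of $Nq_1$. So every coupling has $\mathbb E|S_N\setminus W_N|\ge\Delta/50$, and Theorem 1 is optimal up to its constant.

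*Proof:* (a) For a set $A$ of $h/2$ hubs, let $Z_j(A)$ be the number of its neighbors of degree $j\in\{1,2\}$. If $A$ is uniform, then for every $G$ the means are
$$\bar Z_1=\frac{hd}2,\qquad\bar Z_2=hd\Big(\frac34+\frac1{4(h-1)}\Big).$$

Let $A'$ arise from $A$ by exchanging a random $u\in A$ for a random hub $u'\notin A$. This is the Bernoulli–Laplace chain, whose spectral gap is $4/h$ [14]. Hence
$$\mathbb E\big(Z_j(A)-\bar Z_j\big)^2\le\frac h8\,\mathbb E\big(Z_j(A)-Z_j(A')\big)^2 .$$
Condition on $A$, $u$, $u'$ and all edges not incident to $u$ or $u'$. This determines the nodes adjacent to exactly one of $u,u'$. There are at most $6d$ of them, and they are split uniformly into two equal halves. The difference $Z_j(A)-Z_j(A')$ is the imbalance of this split on a fixed subset. It has mean zero and, by the hypergeometric variance formula, variance at most $6d$. So $\mathbb E(Z_j(A)-\bar Z_j)^2\le hd$.

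Now let $A$ be the first $h/2$ hubs whose stubs BFS exhausts. The seed determines one or two initial hubs, namely itself or its neighbors. The other hubs are queued in the random order of the first hub's neighbor list. So, given $G$ and the seed, $A$ is uniform subject to containing the initial hubs. This condition has probability at least $1/6$, and therefore $\mathbb E|Z_j(A)-\bar Z_j|\le\sqrt{6hd}$.

When these hubs are exhausted, the sample has $N'=h+Z_1(A)+Z_2(A)$ nodes. The number of leaves in $S_N$ differs from $Z_1(A)$ by at most $|N-N'|$. Its expectation is thus at most
$$hd/2+3\sqrt{6hd}+1\le hd/2+8\sqrt{hd}.$$

On the other hand, the parameter $t$ in (1) satisfies
$$hd\,(3t-t^2)\ge N-h\ge\tfrac54hd+\tfrac d4-1 .$$
Since $3t-t^2\le\frac54+2(t-\frac12)$, we get $Nq_1=hd\,t\ge hd/2+d/8-1/2$. The gap between the two counts is at least $d/10\ge\Delta/40$.

(b) The sample is complete by the time BFS has exhausted the first hub or followed $N$ of its stubs. Each of these stubs leads to a hub with probability at most $(h-1)/(\Delta-1)\le h/\Delta$. So $S_N$ contains at most $2+Nh/\Delta$ hubs on average. As $\Delta\le4h^2$,
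$$\mathbb E\,k(S_N)\le2N+2\Delta+Nh\le10Nh .$$
In the prediction, $s\ge N/L\ge N/(2h\Delta)$. Each hub therefore has $\pi_v\ge1-e^{-1/2}>1/3$, and $N\langle q_k\rangle\ge h\Delta/3$. ∎

### B. Power-law graphs (main example)

Fix $\alpha\in(0,1)$ and let
$$k_v=\big\lfloor2\,(n/v)^{1/(1+\alpha)}\big\rfloor,\qquad v=1,\dots,n,$$
adding one to $k_n$ if the sum is odd. This is a power law with exponent $2+\alpha$ and $\Delta\sim2n^{1/(1+\alpha)}$. The ratio $L/n$ converges, and any $o(n)$ nodes have total degree $o(L)$. By the Erdős–Gallai criterion, the sequence is realizable for large $n$.

To describe the limit, take a Poisson process of points $(t,\xi)\in(0,\infty)^2$ with intensity $dt\,\alpha\xi^{-1-\alpha}d\xi$. Adding up the values $\xi$ in the order of $t$ gives a stable subordinator. Let $\xi_0$ be the jump that crosses level one, let $\xi_1,\xi_2,\dots$ be the earlier jumps, and put $\eta=1-\sum_{i\ge1}\xi_i$. Almost surely $0<\eta<\xi_0$ [15, Ch. III]. Define
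$$m(z)=\Big(1-\frac{z\eta}{1+z\xi_0}\Big)\prod_{i\ge1}\frac1{1+z\xi_i},\qquad R_\alpha=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty\frac{1-m(z)}{z^{1+\alpha}}\,dz .$$

**Theorem 4.** *For this degree sequence, let $n\to\infty$ with $N\Delta/n\to\infty$ and $N/\Delta\to0$. Then*
$$\frac{k(S_N)}{N\langle q_k\rangle}\ \longrightarrow\ \begin{cases}1&\text{for DFS,}\\ R_\alpha&\text{for BFS,}\end{cases}$$
*in distribution, and the expectations converge as well. Moreover, $0<R_\alpha<1$ almost surely, and $\mathbb P(R_\alpha<\varepsilon)>0$ for every $\varepsilon>0$.*

By Theorem 2, the expected ratio tends to one for every traversal when $N/\Delta\to\infty$. So on these graphs the transition occurs at $N$ of order $\Delta$.

The mechanism is that BFS spends nearly all its steps on a few hubs, and each of them offers at most one edge to any other hub. DFS spends nearly all its steps on nodes of low degree.

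*Proof:* Summing the degrees gives constants $c,C>0$ with
$$k(\{v:k_v>x\})\le CLx^{-\alpha}\ \text{ for all }x>0,\qquad k(\{v:k_v>x\})\sim cLx^{-\alpha}\ \text{ for }1\ll x\ll\Delta. \tag{9}$$
The first bound implies that $\sum_{k_v\le x}k_v^2=O(Lx^{1-\alpha})$.

*1) One step.* We use the following case of [12, Theorem 1]. Suppose that the $\Delta$ largest degrees sum to $o(L)$, which holds here. Let $H$ be a possible subgraph with $o(L)$ edges, let $uv\notin H$, and let $u,v$ have $r,r'$ stubs not used by $H$. Then, uniformly,
$$\mathbb P(u\sim v\mid H\subseteq G)=(1+o(1))\,\frac{rr'}{L+rr'} .$$

Let $r_j$ be the number of free stubs, just before step $j$, of the node from which that step starts. Put $r_j=0$ at a jump, and let $z_v=k_vN/L$. The free stubs of a node are exchangeable. So for $j\le2N$ and every unsampled $v$,
$$\mathbb P(\text{step }j\text{ finds }v\mid\text{past})=(1+o(1))\frac{k_v}{L+r_jk_v}=(1+o(1))\frac{z_v}{N+r_jz_v}. \tag{10}$$

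Sum (10) over the unsampled nodes of degree at most $\sqrt{L/\Delta}\le\sqrt N$. It follows that each step finds a new node of degree at most $\sqrt N$ with conditional probability $1-o(1)$. The number $N^*$ of steps needed to collect $S_N$ thus satisfies $N^*/N\to1$ in probability. The event $N^*>2N$ has probability exponentially small in $N$, so it affects neither limits nor expectations. We ignore it below.

*2) Reduction to one random function.* Define
$$H_n(z)=\sum_{j\le N^*}\frac z{N+r_jz}.$$
This function is increasing and 2-Lipschitz, with $H_n(0)=0$.

Fix $0<z<z'$. Let $Y_j$ be the number of nodes with $z<z_v\le z'$ that are unsampled after $j$ steps. Since $L/N=o(\Delta)$, we have $Y_0\to\infty$. By (10), step $j$ lowers $Y$ by one with probability $\lambda_jY_{j-1}$, where $\lambda_j$ is determined by the past and
$$(1-o(1))\frac z{N+r_jz}\le\lambda_j\le(1+o(1))\frac{z'}{N+r_jz'} .$$
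The martingale $Y_j/\prod_{i\le j}(1-\lambda_i)$ has variance $O(Y_0)$ up to step $2N$. Hence $Y_{N^*}/Y_0$ lies between $e^{-H_n(z')}$ and $e^{-H_n(z)}$, up to an error that tends to zero in probability.

Put $Q=cL(N/L)^\alpha$. By (9), the nodes with $z_v>z$ have total degree $(1+o(1))Qz^{-\alpha}$. Apply the previous paragraph to a fine partition of $(\delta,1/\delta]$. The nodes with $z_v>1/\delta$ contribute $O(\delta^\alpha Q)$ to $k(S_N)$. By (9) and (10), those with $z_v\le\delta$ contribute $O(\delta^{1-\alpha}Q)$ in expectation. Letting $\delta\to0$, we obtain
$$\mathbb E\,\Big|\frac{k(S_N)}Q-\int_0^\infty\big(1-e^{-H_n(z)}\big)\,\alpha z^{-1-\alpha}dz\Big|\to0. \tag{11}$$

For the prediction, $s\to0$ and $N=(1-o(1))sL$. The same truncation gives
$$\frac{N\langle q_k\rangle}Q\to\int_0^\infty(1-e^{-z})\,\alpha z^{-1-\alpha}dz=\Gamma(1-\alpha).$$
The integrand in (11) is dominated, because $H_n(z)\le2z$. It remains to find the limit of $H_n$.

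*3) DFS.* All degrees are at least two. So after finding a node, DFS takes its next step from that node. By part 1, $r_j\le\sqrt N$ for all but $o(N)$ steps, in probability. Hence $H_n(z)\to z$, and the ratio tends to one.

*4) The first nodes of BFS.* Fix $A>0$ and put $J=\lceil AN^\alpha\rceil$. Since $N^{1+\alpha}=o(n)$, we can choose $\omega\to\infty$ with $\omega JN=o(L)$. We claim that, with probability $1-o(1)$, we have $r_j\le\omega J$ for all $j\le2J$.

The seed has degree at most $3J$ with probability $1-o(1)$. Until a node of degree above $3J$ is found, we have $r_j\le3J$. During this time, by (9) and (10), a step finds a degree in $(3J,6J]$ with probability of order $J^{-\alpha}$. It finds a degree above $\omega J$ with probability $O((\omega J)^{-\alpha})$. So the first degree above $3J$ exceeds $\omega J$ with probability $O(\omega^{-\alpha})$. Each step uses at most one stub of that node, so the queue does not move past it within $2J$ steps. This proves the claim.

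Fix $0<a<b$. The number of nodes with degree in $(aN,bN]$ tends to infinity, while the expected number of them found in $2J$ steps is bounded. So by the claim and (10), outside an event of probability $o(1)$, each of the first $2J$ steps finds such a node with conditional probability
$$(c+o(1))\,N^{-\alpha}(a^{-\alpha}-b^{-\alpha}).$$
For finitely many disjoint intervals, we can therefore couple the outcomes with independent trials, with failure probability $o(1)$. A degree above $bN$ appears with probability $O(Ab^{-\alpha})$.

Let $u_1,u_2,\dots$ be the nodes in order of discovery. By part 1, all but $o(J)$ of the first $2J$ steps find a node, in probability. Hence the points $(cj/N^\alpha,\ k_{u_j}/N)$, $j\le J$, converge to our Poisson process on $t\le cA$. Those of these nodes with degree at most $\varepsilon N$ have expected total degree $O(A\varepsilon^{1-\alpha}N)$.

*5) The limit for BFS.* BFS exhausts $u_1,u_2,\dots$ in turn. When the turn of $u_j$ comes, each earlier node has used at most one of its stubs. So for $j\le J$, it has lost only $o(N)$ stubs. During its turn, its number of free stubs counts down to one.

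A completed turn of a node of degree $\xi N$ therefore adds to $H_n(z)$, up to $o(1)$,
$$\int_0^\xi\frac{z\,dy}{1+zy}=\log(1+z\xi).$$
The last turn is cut short at step $N^*\sim N$. The nodes of degree at most $\varepsilon N$ change $H_n(z)$, and the rescaled point of this cut, by amounts that vanish in probability as $\varepsilon\to0$. Since $0<\eta<\xi_0$, such changes do not alter which large node is last.

Letting $n\to\infty$, then $\varepsilon\to0$, then $A\to\infty$, we obtain, in distribution and jointly in $z$,
$$H_n(z)\to\sum_{i\ge1}\int_0^{\xi_i}\frac{z\,dy}{1+zy}+\int_{\xi_0-\eta}^{\xi_0}\frac{z\,dy}{1+zy}=-\log m(z).$$
With (11), this proves convergence to $R_\alpha$, and convergence of the expectations.

*6) Properties of the limit.* The intervals of integration above have total length one. So $0<-\log m(z)<z$, and hence $0<R_\alpha<1$. Also,
$$1-m(z)\le\frac z{1+z\xi_0}+\min\{1,\ z(1-\eta)\},$$
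which gives $R_\alpha=O\big(\xi_0^{\alpha-1}+(1-\eta)^\alpha\big)$. With positive probability, an arbitrarily large jump occurs while the sum of the earlier jumps is arbitrarily small. So $\mathbb P(R_\alpha<\varepsilon)>0$. ∎

## VII. Practical Recommendations

Before using (1) to predict degree statistics of a crawl, one should compare the sample size with the largest degree. Within our model, a crawl much longer than the longest neighbor list obeys (1), whichever traversal is used.

A shorter BFS may be dominated by the few hubs it happens to expand. In the setting of Theorem 4, averaging many such runs does not restore the formula, because $\mathbb E R_\alpha<1$. Tests of bias corrections should therefore include simple graphs, since configuration multigraphs cannot show this effect.

## VIII. Conclusion

In a uniformly random simple graph with any degree sequence, a traversal is within $O(\Delta)$ nodes of degree-weighted sampling in expectation, and this order is optimal. The bias formula of [1] therefore extends to all such graphs when $N\gg\Delta$. For power laws with exponent in $(2,3)$ and $n/\Delta\ll N\ll\Delta$, BFS and DFS have different biases, and the average degree seen by BFS does not concentrate.

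Inequality (8) gives relative error $O(\Delta/N)$ between a traversal and weighted sampling, on average over sample sizes up to $N$. We leave open whether this rate holds at every single sample size.
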